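# The Normalized Softmax Bound from Two Geometric Means

Claude

*Autonomous unpublished manuscript*

## Abstract

When features and class weights are normalized to length $\ell$, the softmax loss on $n$ balanced classes cannot fall below $\log\big(1+(n-1)e^{-\frac{n}{n-1}\ell^2}\big)$. This bound, from the NormFace paper of Wang, Xiang, Cheng and Yuille, explains why a cosine classifier needs a scale factor. Its usual proof applies Jensen's inequality to two different convex functions in succession. We give a simpler proof by looking at the predicted probabilities. They sum to one, and the inequality of arithmetic and geometric means turns this fact into the bound. The proof needs no convexity of the loss, no auxiliary parameter and no advance knowledge of the minimizer. It also yields the equality case, and it extends to features that differ from their class weights.

## 1 Introduction

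Face verification systems commonly compare features by cosine similarity, so it is natural to train them with normalized features and weights. Wang et al. [11] observed that such training stalls when all norms equal one. They traced the failure to a lower bound on the loss. This bound, their Proposition 2, is their principal theoretical result. (Their other two propositions follow directly from the monotonicity of the exponential and from the triangle inequality.)

To see the size of the effect, take the $n=10575$ identities of their training set. The bound is about $8.27$ for $\ell^2=1$, about $0.39$ for $\ell^2=10$, and about $2\times10^{-5}$ for $\ell^2=20$. At unit norm, no arrangement of the classes does much better than uniform guessing, whose loss is $9.27$.

The proof in [11] rewrites the loss, bounds each sample's sum of exponentials, and then averages over samples using the convexity of $x\mapsto\log(1+Ce^x)$. In this paper we address three questions:

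1. Can the bound be derived without convexity of this function or of the loss?
2. When is the bound attained?
3. Does the simpler argument survive when features are allowed to differ from their class weights?

Section 3 answers the first two. We sort all predicted probabilities into two lists, those of correct classes and those of wrong classes, and take the geometric mean of each list. Section 4 answers the third with the same two lists. The statements are all known, and our contribution is the proof.

## 2 Related Works

**Two Applications of Jensen's Inequality.** The route of [11] is also taken by Lu and Steinerberger [7] and by Graf et al. [5] in work on neural collapse [8]. These papers allow free features and identify the minimizers. Yaras et al. [12] state the free-feature result for an arbitrary scale. Alcala et al. [1, Section 4] recently proved a close variant by the same two Jensen steps.

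**Linear Lower Bounds.** Zhu et al. [13, Lemma B.5] bound the loss of one sample from below by an affine function of its logits. They use the concavity of the logarithm with a free parameter, which is later tuned to make the bound tight. Fang et al. [4] use a similar weighted estimate.

**Convexity and Symmetry.** For contrastive losses, Awasthi et al. [2] replace a configuration by an equiangular one and compare the two by convexity of the loss. E and Wojtowytsch [3] use convexity and Lagrange multipliers under a different norm constraint.

**Classical Inequalities.** Two ideas in our proof are borrowed. The first is to divide terms by their sum and then apply the arithmetic–geometric mean (AM–GM) inequality. This is the textbook proof that the geometric mean is superadditive [6, Section 2.7], a fact also known as Mahler's inequality. In our setting the softmax has already performed the division. The second is to control inner products through $\|\sum_i W_i\|^2\ge0$. This is the step behind Rankin's simplex bound [9], and it is also used in [11]. We are not aware of an earlier proof of the softmax bound that applies AM–GM directly to the predicted probabilities.

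## 3 Bounding the Normalized Softmax Loss

In this section we state the bound, describe the argument, and compare it with earlier ones.

### 3.1 Loss Definition

Let $W_1,\dots,W_n\in\mathbb R^d$ be the class weights, with $n\ge2$. Let $\mathbf f_1,\dots,\mathbf f_m\in\mathbb R^d$ be features with labels $y_1,\dots,y_m$. As in [11], there is no bias term, and the softmax loss is

$$
\mathcal L=-\frac1m\sum_{k=1}^m\log\frac{e^{W_{y_k}^T\mathbf f_k}}{\sum_{j=1}^n e^{W_j^T\mathbf f_k}}. \tag{1}
$$

We call the classes *balanced* if each has $m/n$ samples. If they are balanced and $\mathbf f_k=W_{y_k}$ for all $k$, then all samples of a class contribute the same term, so

$$
\mathcal L=-\frac1n\sum_{i=1}^n\log P_{ii},\qquad P_{ij}=\frac{e^{W_i^TW_j}}{\sum_{r=1}^n e^{W_i^TW_r}}. \tag{2}
$$

Here $P_{ij}$ is the probability that a sample of class $i$ assigns to class $j$. Every row of $P$ sums to one.

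### 3.2 Two Geometric Means

**Proposition 1.** (Softmax Bound; Proposition 2 of [11]) *Suppose that the classes are balanced, that $\mathbf f_k=W_{y_k}$ for all $k$, and that $\|W_i\|=\ell>0$ for all $i$. Then, in every dimension $d$,*

$$
\mathcal L\ \ge\ \log\Big(1+(n-1)e^{-\frac{n}{n-1}\ell^2}\Big). \tag{3}
$$

The proof is given in Appendix A.1. It compares the geometric mean $A$ of the diagonal entries of $P$ with the geometric mean $B$ of the off-diagonal entries. By definition, $A=e^{-\mathcal L}$. The softmax denominators cancel in $B/A$, and what remains is at least $e^{-\frac{n}{n-1}\ell^2}$. Since probabilities sum to one, AM–GM gives

$$
1\ \ge\ A+(n-1)B\ \ge\ e^{-\mathcal L}\Big(1+(n-1)e^{-\frac{n}{n-1}\ell^2}\Big).
$$

This explains the shape of (3). One correct class and $n-1$ wrong classes share a unit of probability, and the normalization limits how small the wrong shares can be relative to the correct one.

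Equality holds exactly when $W_i^TW_j=-\ell^2/(n-1)$ for all $i\ne j$, that is, when the weights form a regular simplex centered at the origin. Such a simplex exists if and only if $d\ge n-1$. Both facts are checked in Appendix A.2.

### 3.3 Comparison with Earlier Proofs

Table 1 lists what each method needs in order to prove (3), apart from the common step $\|\sum_iW_i\|^2\ge0$.

**Table 1: Ingredients of the proofs**

| Method | Inequalities used | Auxiliary construction |
|---|---|---|
| Two Jensen steps [1, 5, 7, 11] | Jensen for $e^x$ in each row, then Jensen for $\log(1+Ce^x)$ across rows | Intermediate bound for each row |
| Linear bound [13] | Jensen for $e^x$, then weighted Jensen for $\log x$ | Parameter tuned to the optimum |
| Symmetrization, as in [2] | Convexity and monotonicity of the loss in the inner products | Equiangular comparison configuration |
| This paper | Unweighted AM–GM on two lists | None |

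Unweighted AM–GM is equivalent to Jensen's inequality for $e^x$, which is the first tool of the original proof. The saving is that this tool suffices once it is applied to the probabilities. The softplus function and the verification of its convexity disappear, and so does the row-by-row stage of the estimate.

The two steps of the linear method can be merged into a single weighted Jensen inequality. Its weights, however, must be the probabilities at the optimal configuration, so they have to be guessed or optimized. Our argument has no weights to choose and produces the constant in (3) by itself.

## 4 Extending the Bound to Free Features

The hypothesis $\mathbf f_k=W_{y_k}$ describes an idealized end of training. It is known to be unnecessary [5, 7, 12]. Removing it leaves our AM–GM step unchanged and affects only the calculation of $B/A$.

**Proposition 2.** (Softmax Bound for Free Features) *Suppose that the classes are balanced and that all features and weights have norm $\ell>0$. Then (3) holds. Equality holds if and only if $\mathbf f_k=W_{y_k}$ for all $k$ and $W_i^TW_j=-\ell^2/(n-1)$ for all $i\ne j$.*

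The proof is given in Appendix A.3. A cosine classifier with scale $s$ is the case $\ell^2=s$. On a balanced training set, the bound therefore applies at every stage of training, whatever network produces the features.

## 5 Conclusion and Future Work

We have derived the NormFace bound from the fact that probabilities sum to one, using only AM–GM and the nonnegativity of a squared norm. The same argument gives the equality case and the free-feature version.

The bound is strict when $d<n-1$, which is the usual situation in face recognition [10, 11]. Our proof shows where the loss must exceed it: either the weights have a nonzero sum, or the probabilities within one of the two lists are unequal. A quantitative form of AM–GM might turn this observation into a useful dimension-dependent estimate. We leave that question open.

## A Appendix

The only result we quote is AM–GM: *positive numbers $x_1,\dots,x_N$ with geometric mean $G$ satisfy $\sum_t x_t\ge NG$, with equality if and only if they are all equal.* It follows by summing $x_t/G\ge1+\log(x_t/G)$ over $t$.

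### A.1 Proof of Proposition 1

**Proposition 1.** *For balanced classes with $\mathbf f_k=W_{y_k}$ and $\|W_i\|=\ell$, we have $\mathcal L\ge\log\big(1+(n-1)e^{-\frac{n}{n-1}\ell^2}\big)$.*

**Proof:** Let $A=e^{-\mathcal L}$ be the geometric mean of the $n$ diagonal entries of $P$ in (2), and let $B$ be the geometric mean of its $n(n-1)$ other entries. Since $P_{ij}/P_{ii}=e^{W_i^TW_j-\ell^2}$, and this ratio is $1$ for $i=j$,

$$
\Big(\frac BA\Big)^{n(n-1)}=\prod_{i,j=1}^n\frac{P_{ij}}{P_{ii}}=e^{\|\sum_iW_i\|^2-n^2\ell^2}\ \ge\ e^{-n^2\ell^2}. \tag{4}
$$

The entries of $P$ sum to $n$. Applying AM–GM to each of the two lists, and then (4), gives

$$
n\ \ge\ nA+n(n-1)B\ \ge\ nA\Big(1+(n-1)e^{-\frac{n}{n-1}\ell^2}\Big). \tag{5}
$$

Divide by $nA$ and take logarithms. $\square$

### A.2 The Equality Case

Suppose that equality holds in (3). Then both inequalities in (5) are equalities. The first forces $P_{ii}=A$ and $P_{ij}=B$ for all $i\ne j$. The second forces $B/A=e^{-\frac{n}{n-1}\ell^2}$. Hence, for $i\ne j$,

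$$
W_i^TW_j=\ell^2+\log\frac BA=-\frac{\ell^2}{n-1}.
$$

Conversely, substituting these inner products into (2) gives equality in (3).

The corresponding Gram matrix is $\frac{n\ell^2}{n-1}\big(I-\frac1n\mathbf 1\mathbf 1^T\big)$. It is positive semidefinite of rank $n-1$, so it is realized in $\mathbb R^d$ exactly when $d\ge n-1$. $\square$

### A.3 Proof of Proposition 2

**Proposition 2.** *For balanced classes with all features and weights of norm $\ell>0$, the bound (3) holds, with equality if and only if $\mathbf f_k=W_{y_k}$ for all $k$ and $W_i^TW_j=-\ell^2/(n-1)$ for all $i\ne j$.*

**Proof:** Let $A=e^{-\mathcal L}$ be the geometric mean of the $m$ correct-class probabilities, and let $B$ be that of the $m(n-1)$ wrong-class probabilities. Together these probabilities sum to $m$, so AM–GM gives

$$
1\ \ge\ A+(n-1)B. \tag{6}
$$

Put $\mu=\frac1n\sum_jW_j$ and $U_j=W_j-\mu$. The softmax denominators again cancel, leaving

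$$
m(n-1)\log\frac BA=\sum_{k=1}^m\sum_{j=1}^n(W_j-W_{y_k})^T\mathbf f_k=-n\sum_{k=1}^mU_{y_k}^T\mathbf f_k. \tag{7}
$$

Because the classes are balanced, $\sum_k\|U_{y_k}\|^2=\frac mn\sum_j\|U_j\|^2=m(\ell^2-\|\mu\|^2)$. Therefore

$$
\sum_{k=1}^mU_{y_k}^T\mathbf f_k=m\ell^2-\frac m2\|\mu\|^2-\frac12\sum_{k=1}^m\|\mathbf f_k-U_{y_k}\|^2\ \le\ m\ell^2. \tag{8}
$$

By (7) and (8), $B\ge Ae^{-\frac{n}{n-1}\ell^2}$. Substituting this into (6) proves (3).

Equality in (3) requires equality in (8), which means $\mu=0$ and $\mathbf f_k=W_{y_k}$ for all $k$. We are then in the setting of Proposition 1, and Appendix A.2 gives both the condition on the weights and the converse. $\square$
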